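# When Does Ordinary Training on Synthetic Data Find the Adversarial Classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be optimal on synthetic data and as bad as possible on real data. We ask whether ordinary training on correctly labelled synthetic samples can be forced to return such a classifier. For ReLU networks with one hidden layer, fitted by logistic loss with slowly vanishing weight decay in dimension $d\ge2$, the answer depends on the Hölder smoothness $\alpha$ of the log-odds. If $\alpha>(d+3)/2$, the limiting real excess error is at most a constant times the Wasserstein distance between the two distributions. If $\alpha<(d+3)/2$, transfer fails in two ways for Baire-generic log-odds. First, for any fixed generator whose support contains a ball, the trained classifiers approach every classifier on the uncovered region infinitely often. With disjoint supports, the real error oscillates forever between its best and worst possible values. Second, some generators arbitrarily close to the real distribution keep the real error near its worst value for all large sample sizes. In both cases the synthetic excess error tends to zero. At $\alpha=(d+3)/2$, transfer holds in odd dimensions and fails in even ones.

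## 1 Introduction

Odunlami et al. (2026) study a real distribution $P$ and a synthetic distribution $Q$ with a shared conditional label distribution, the *concept map*. They show that a rich model class contains an adversarial classifier, which is nearly optimal under $Q$ and nearly worst possible on the part of $P$ that $Q$ misses. Their experiments obtain it by adding real samples with inverted labels. They regard it as very unlikely to come out of normal training, and they recommend large synthetic samples.

We ask whether the inverted labels are needed. Weight decay appears to protect against the adversarial classifier: the loss offers no reward for changing sign away from the data, and one expects a sign change to cost weight. We show that the opposite can happen. A perturbation of the concept map that is arbitrarily small, together with many of its derivatives, can make the adversarial classifier the cheapest way to fit the synthetic data.

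Our contributions, for networks with one hidden layer, are as follows:

1. For every generator whose support contains a ball, an arbitrarily small perturbation of the concept map forces training to return any prescribed classifier on almost all of the uncovered mass. For a generic concept map, training approaches all classifiers in turn (Theorem 4, Corollary 5).
2. For a generic concept map, every classifier can be forced by a generator arbitrarily close to the real distribution (Theorem 6).
3. We determine exactly the Hölder classes in which this happens, including the critical exponent (Corollary 7).

Section 2 discusses earlier work, Section 3 states the results and Section 4 gives two examples. The longer proofs are in Appendix A.

## 2 Related Work

Ben-David et al. (2010) prove that covariate shift alone does not guarantee transfer. Their obstruction is missing information. In our Theorem 6 the information is present, since the same samples give a nearly optimal classifier under stronger regularization. Wasserstein bounds for Lipschitz hypotheses appear in Shen et al. (2018) and Odunlami et al. (2026). Our baseline, Theorem 1, is a routine bound of this kind.

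Availability attacks degrade a model by slightly moving its training inputs (Tao et al., 2021), and Yu et al. (2022) explain them through linearly separable shortcuts. These attacks keep the labels of the original inputs. Blum et al. (2021) study attackers who add correctly labelled points to cause an error at a given test point. Here samples are i.i.d., labels follow the true concept map, and the generator in Theorem 4 is not chosen by an attacker. Xu et al. (2021) describe how ReLU networks extrapolate in the kernel regime. Kalavasis et al. (2024) prove transfer inequalities for polynomials and observe experimentally that ReLU networks extrapolate worse.

Weight decay in a wide network penalizes a variation norm (Neyshabur et al., 2015; Bach, 2017), which can be expressed through the Radon transform (Ongie et al., 2020; Parhi & Nowak, 2021). This norm is finite for Hölder smoothness above $(d+3)/2$ (Yang & Zhou, 2023) and on the Sobolev space $H^{(d+3)/2}$ (Mao et al., 2024). The positive half of our threshold follows directly. The negative half is the new part: a large norm invalidates the upper bound, but does not say which classifier is learned.

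Our proof uses the local support theorem of Boman & Quinto (1987) and the singular measures of Piranian (1966) and Kahane (1969). It also borrows three classical ideas: moment conditions for the Radon transform (Helgason, 1999), the duality between approximation and unique continuation (Lax, 1956), and the category argument for universal series (Grosse-Erdmann, 1999).

## 3 Theoretical Results

### 3.1 Notation and Assumptions

**Data and distributions.** Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, $d\ge2$. The real and synthetic covariate distributions are $P_X$ and $Q_X$, and $W_1=W_1(P_X,Q_X)$ is their Wasserstein-1 distance. Under both joint distributions $P$ and $Q$, the label $Y\in\{0,1\}$ equals $1$ with conditional probability $\sigma(f^*(X))$. Here $\sigma$ is the sigmoid, and we identify the concept map with its continuous log-odds $f^*$. The training set $V_n$ is the initial segment of length $n$ of an i.i.d. sequence from $Q$.

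**Model.** Put $\tilde x=(x,1)$. A network of any finite width is $f_\theta(x)=\sum_j a_j(v_j\cdot\tilde x)_+$, with $|\theta|^2=\sum_j(a_j^2+|v_j|^2)$. For a finite signed measure $\mu$ on the sphere $\mathbb S^d$, set
$$f_\mu(x)=\int(v\cdot\tilde x)_+\,d\mu(v),\qquad \|f\|=\min\{|\mu|(\mathbb S^d): f=f_\mu\text{ on }\mathcal X\}.$$
These functions form the variation space $\mathcal V$. We have $\|f\|_\infty\le\sqrt2\|f\|$, $\operatorname{Lip}(f)\le\|f\|$ and $\|f_\theta\|\le|\theta|^2/2$. Closed balls of $\mathcal V$ are compact in $C(\mathcal X)$. By Mao et al. (2024, Theorem 1),
$$H^{(d+3)/2}(\operatorname{int}\mathcal X)\subset\mathcal V. \tag{1}$$
In particular, $\mathcal V$ contains $C^\infty(\mathcal X)$ and is dense in $C(\mathcal X)$.

**Training and risk.** Let $\hat R$ be the empirical logistic loss on $V_n$, let $\lambda_n>0$, and put
$$J_n(\theta)=\hat R(f_\theta)+\tfrac{\lambda_n}{2}|\theta|^2 .$$
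Fix any measurable rule $V_n\mapsto\hat\theta_n$ with $J_n(\hat\theta_n)\le\inf J_n+\lambda_n$, the infimum being over all widths. Write $\hat f_n=f_{\hat\theta_n}$ and $\hat y_n=\mathbf 1\{\hat f_n>0\}$.

The error of a measurable classifier $h$ is $\mathrm{err}_P(h)=P(h(X)\ne Y)$. It is smallest for $y^*=\mathbf 1\{f^*>0\}$. The adversarial classifier $1-y^*$ attains the largest value, $1-\mathrm{err}_P(y^*)$.

**Smoothness and genericity.** For $\alpha\ge0$, let $\mathcal C^\alpha$ be the closure of $C^\infty(\mathcal X)$ in the Hölder norm $\|\cdot\|_{C^\alpha}$. For integer $\alpha$ this means the space of $\alpha$ times continuously differentiable functions. A property is *generic* if it holds on a countable intersection of dense open subsets of this Banach space.

**Assumptions.** We use the following conditions. Exactly one of the last two holds.

- $(\lambda)$ $\lambda_n\to0$ and $n\lambda_n^2/\log n\to\infty$.
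- $(\alpha^+)$ $\alpha>(d+3)/2$, or $\alpha=(d+3)/2$ and $d$ is odd.
- $(\alpha^-)$ $\alpha<(d+3)/2$, or $\alpha=(d+3)/2$ and $d$ is even.

### 3.2 Baseline

**Theorem 1** (Wasserstein bound). *Let $g\in\mathcal V$, $e=\|g-f^*\|_\infty$ and $a_n=2\lambda_n(\|g\|+1)+e^2/4$. Let $\delta\in(0,1)$ and $r_n(\delta)=(24+4\sqrt{\log(1/\delta)})/\sqrt n$. If $\lambda_n\ge2r_n(\delta)$, then with probability at least $1-\delta$,*
$$\mathrm{err}_P(\hat y_n)-\mathrm{err}_P(y^*)\le e+\sqrt{2a_n}+\frac{a_n}{\lambda_n}W_1 .$$
*(Proof in Appendix A.1)*

**Remark 2.** Taking $\delta=n^{-2}$ and $e$ small gives two consequences for every continuous $f^*$. Under $(\lambda)$, the synthetic excess error tends to zero almost surely (take $P=Q$). If instead $\lambda_n$ is held at a constant $\lambda\ge W_1$, the limiting real excess error is bounded by a quantity that depends only on $f^*$ and $\lambda$ and vanishes as $\lambda\to0$.

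### 3.3 Case 1: The concept map is smooth

**Theorem 3** (Transfer). *Assume $(\lambda)$ and $(\alpha^+)$. For every $f^*\in\mathcal C^\alpha$ and all $P_X,Q_X$, almost surely*
$$\limsup_n\,\mathrm{err}_P(\hat y_n)-\mathrm{err}_P(y^*)\le2(\|f^*\|+1)\,W_1 .$$

*Proof.* Under $(\alpha^+)$ we have $\mathcal C^\alpha\subset H^{(d+3)/2}$; in the critical case this holds because $\alpha$ is an integer. By (1) we may take $g=f^*$ in Theorem 1. Set $\delta=n^{-2}$ and apply Borel–Cantelli. ∎

### 3.4 Case 2: The concept map is less smooth and the generator is fixed

**Theorem 4** (Training can return any classifier). *Assume $(\lambda)$ and $(\alpha^-)$. Let $Q_X$ be any distribution whose support $S$ has nonempty interior.*

*(i) For every $P_X$, classifier $h$ and $\varepsilon>0$, there is a dense set of $f^*\in\mathcal C^\alpha$ for which, almost surely,*
$$P_X(\{\hat y_n\ne h\}\setminus S)<\varepsilon\quad\text{for all large }n.$$

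*(ii) For generic $f^*\in\mathcal C^\alpha$, almost surely,*
$$\liminf_n P_X(\{\hat y_n\ne h\}\setminus S)=0\quad\text{for all }P_X\text{ and all }h\text{ simultaneously}.$$
*(Proof in Appendix A.5)*

The uncovered region may have any shape and may be arbitrarily thin.

**Corollary 5** (Oscillation of the real error). *In the setting of Theorem 4, suppose $P_X(S)=0$. For generic $f^*\in\mathcal C^\alpha$, almost surely $\mathrm{err}_Q(\hat y_n)\to\mathrm{err}_Q(y^*)$, while*
$$\liminf_n\mathrm{err}_P(\hat y_n)=\mathrm{err}_P(y^*),\qquad\limsup_n\mathrm{err}_P(\hat y_n)=1-\mathrm{err}_P(y^*).$$

*Proof.* Use Remark 2, and Theorem 4(ii) with $h=y^*$ and $h=1-y^*$. ∎

### 3.5 Case 3: The concept map is less smooth and the generator approaches $P$

We now fix the concept map before choosing the generator.

**Theorem 6** (Accurate generators can force any classifier). *Assume $(\lambda)$ and $(\alpha^-)$. A generic $f^*\in\mathcal C^\alpha$ has the following property. For every $P_X$, classifier $h$ and $\varepsilon\in(0,1)$, there is a finitely supported $Q_X$ with $W_1(P_X,Q_X)<\varepsilon$ such that, almost surely,*
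$$P_X(\hat y_n\ne h)<\varepsilon\quad\text{for all large }n.$$
*If $P_X$ has full support, $Q_X$ can be taken to be the image of $P_X$ under a map that moves every point by less than $\varepsilon$. (Proof in Appendix A.6)*

Say that $f^*$ *transfers* if for every $P_X$ and $\varepsilon>0$ there is $\tau>0$ such that $W_1(P_X,Q_X)<\tau$ implies $\limsup_n\mathrm{err}_P(\hat y_n)\le\mathrm{err}_P(y^*)+\varepsilon$ almost surely.

**Corollary 7** (Exact threshold). *Assume $(\lambda)$. Under $(\alpha^+)$, every $f^*\in\mathcal C^\alpha$ transfers. Under $(\alpha^-)$, a generic $f^*\in\mathcal C^\alpha$ does not.*

*Proof.* The first claim follows from Theorem 3. For the second, let $P_X$ be uniform. A generic $f^*$ is not identically zero, so $\mathrm{err}_P(y^*)<1/2$. Apply Theorem 6 with $h=1-y^*$. ∎

**Remark 8.** The negative results rest on three facts about neurons whose hyperplanes cut one small ball inside $S$.

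1. A smooth mixture of such neurons can be almost zero on $S$ and take prescribed large values on finitely many boxes outside $S$ (Lemma 12).
2. Under $(\alpha^-)$, a change that is small in $C^\alpha$ concentrates the mixture on hyperplanes whose distances from the centre lie in a null set (Lemma 13).
3. Weights on such a family of hyperplanes are determined by the values of the network on the ball (Lemma 11).

Every exact fit on $S$ must therefore pay for these weights. Cancelling their effect outside $S$ costs additional weight, which the penalty does not allow.

## 4 Examples

Both examples are consequences of the theorems; we report no numerical experiments.

### 4.1 An almost linear concept map

Let $Q_X$ be uniform on a disk and $P_X$ uniform on a thin annulus around it, the geometry of Odunlami et al. (2026, Appendix B.4). Let $f_0(x)=bx_2$, with $b$ so large that the Bayes error under $P_X$ is below $0.1\%$. Apply Theorem 4(i) with $d=2$, $\alpha=5/2$ and $h=\mathbf 1\{x_2<0\}$.

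We obtain log-odds arbitrarily close to $f_0$, together with their first and second derivatives, for which the real error eventually stays above $99\%$. No label is inverted, and the synthetic error converges to its Bayes value.

### 4.2 More synthetic data can hurt

Fix $f^*$ as in Theorem 6, any $P_X$ and $\varepsilon\in(0,1)$. By Theorem 1, for every sufficiently large $N$, each generator with $W_1\le\lambda_N$ gives real excess error at most $\varepsilon$ at sample size $N$, with probability at least $1-N^{-2}$.

By Theorem 6, one of these generators eventually gives real error at least $1-\mathrm{err}_P(y^*)-\varepsilon$. Drawing more samples from it turns a nearly optimal classifier into a nearly worst one.

## 5 Discussion

Correct labels, a small Wasserstein distance and a consistent training procedure do not together exclude the adversarial classifier. For shallow ReLU networks with weight decay, excluding it over a Hölder class takes about $d/2$ derivatives of the concept map. Remark 2 gives a safeguard that needs only continuity: keep the weight decay at the size of the domain gap as the sample grows.

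The results have three limitations. They concern near-minimizers of the training objective with one hidden layer, and do not analyse gradient descent or deeper networks. Genericity is meant in the sense of Baire, so it does not show that failure is likely for natural images. Finally, we do not bound the sample size at which failure begins, and it may be very large.

## A Supplementary Proofs

### A.1 Proof of Theorem 1

Let $R$ be the population logistic loss under $Q$, and put $\mathcal E(f)=R(f)-R(f^*)$. This is the $Q_X$-average of the Kullback–Leibler divergence between the true and the fitted label distribution. The second derivative of the loss is at most $1/4$, so $0\le\mathcal E(f)\le\|f-f^*\|_\infty^2/8$.

**Lemma 9.** *Let $g\in\mathcal V$, suppose $t=r_n(\delta)/\lambda_n<1$, and put $M=(\|g\|+1+\mathcal E(g)/\lambda_n)/(1-t)$. With probability at least $1-\delta$, we have $\|\hat f_n\|\le M$ and $\mathcal E(\hat f_n)\le\lambda_nM$.*

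*Proof.* After subtracting $\log2$, the loss is 1-Lipschitz and vanishes at zero. On $\{\|f\|\le M\}$ it is bounded by $\sqrt2M$. The contraction inequality, applied to the loss and then to the ReLU, bounds the Rademacher complexity of this loss class by $4\sqrt2M/\sqrt n$. The standard uniform deviation bound (Wainwright, 2019, Theorem 4.10) gives, with probability at least $1-\delta$,
$$\sup_{\|f\|\le M}|\hat R(f)-R(f)|\le\frac{M\,(8\sqrt2+2\sqrt{\log(1/\delta)})}{\sqrt n}<\frac{t\lambda_nM}2 .$$

By Carathéodory's theorem, $g$ agrees on the sample with a finite sum $\sum c_j(v_j\cdot\tilde x)_+$, where $|v_j|=1$ and $\sum|c_j|\le\|g\|$. Balancing the two layers gives $\inf J_n\le\hat R(g)+\lambda_n\|g\|$. Hence
$$\hat R(f)+\lambda_n\|f\|\le\hat R(g)+\lambda_n(\|g\|+1)$$
holds for $f=\hat f_n$. By convexity it holds on the whole segment from $g$ to $\hat f_n$. Every $f$ on this segment with $\|f\|\le M$ therefore satisfies
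$$\mathcal E(f)+\lambda_n\|f\|<\mathcal E(g)+\lambda_n(\|g\|+1)+t\lambda_nM=\lambda_nM .$$
So no point of the segment has norm $M$. Since $\|g\|<M$, we get $\|\hat f_n\|<M$, and the last display applies to $\hat f_n$. ∎

*Proof of Theorem 1.* Here $t\le1/2$, so $M\le a_n/\lambda_n$. On the event of Lemma 9, the function $|\sigma(g)-\sigma(\hat f_n)|$ is $M/2$-Lipschitz. Also $|\sigma(g)-\sigma(f^*)|\le e/4$. The plug-in inequality gives
$$\mathrm{err}_P(\hat y_n)-\mathrm{err}_P(y^*)\le2\,\mathbb E_{P_X}|\sigma(f^*)-\sigma(\hat f_n)|\le e+MW_1+2\,\mathbb E_{Q_X}|\sigma(f^*)-\sigma(\hat f_n)| .$$
By Pinsker's and Jensen's inequalities, the last term is at most $(2\mathcal E(\hat f_n))^{1/2}\le\sqrt{2a_n}$. ∎

**Lemma 10.** *Assume $(\lambda)$, and let $g\in\mathcal V$ equal $f^*$ on $\operatorname{supp}Q_X$. Almost surely, $(\hat f_n)$ is relatively compact in $C(\mathcal X)$, and every limit point $f$ satisfies $\|f\|\le\|g\|+1$ and $f=f^*$ on $\operatorname{supp}Q_X$.*

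*Proof.* Apply Lemma 9 with $\delta=n^{-2}$. Then $\mathcal E(g)=0$ and $t\to0$. By Borel–Cantelli, almost surely $\limsup\|\hat f_n\|\le\|g\|+1$ and $\mathcal E(\hat f_n)\to0$. Compactness of balls gives the first two claims. A limit point has $\mathcal E(f)=0$, so it equals $f^*$ almost everywhere under $Q_X$, and on the support by continuity. ∎

### A.2 Weights that are determined by a ball

In Appendices A.2–A.4, fix a closed ball $B\subset\mathcal X$ with centre $c$ and radius $\rho\in(0,1]$. Call a function *rigid* if it has the form
$$u(x)=\int|w\cdot(x-c)-s|\,d\nu_0(w,s),$$
where $\nu_0$ is a finite signed measure on $\mathbb S^{d-1}\times N$ and $N\subset(0,\rho)$ is a Borel set of Lebesgue measure zero. We write $\mathcal R\psi(w,s)$ for the integral of $\psi$ over $\{w\cdot x=s\}$.

**Lemma 11.** *Let $u$ be rigid, $f_0\in\mathcal V$ and $g=f_0+u$. Then $g\in\mathcal V$, and every $f\in\mathcal V$ with $f=g$ on $B$ satisfies*
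$$\|f-g\|_\infty\le\frac6\rho\big(\|f\|-\|g\|+2\|f_0\|\big).$$

*Proof.* Let $\Pi(w,s)$ be the unit vector in the direction of $(w,-w\cdot c-s)$. The map $\Pi$ is a homeomorphism from $\mathbb S^{d-1}\times\mathbb R$ onto $\mathbb S^d$ minus its two poles, and it commutes with negation. Put $E=\Pi(\mathbb S^{d-1}\times(N\cup-N))$. Since $|t|=t_++(-t)_+$, we have $u=f_{\mu_u}$ for an even measure $\mu_u$ concentrated on $E$. In particular $g\in\mathcal V$.

*Step 1: every even $\chi\in C_c^\infty(-\rho,\rho)$ is the Radon transform of a smooth radial function supported in $\{|x|<\rho\}$.* By Whitney's theorem on even functions, $\chi(s)=\Xi(s^2)$ for a smooth $\Xi$ that vanishes on $[\rho_1^2,\infty)$, where $\rho_1<\rho$. The integrals
$$\mathcal I^a\Xi(t)=\frac1{\Gamma(a)}\int_0^\infty\Xi(t+\tau)\,\tau^{a-1}d\tau\qquad(a>0)$$
preserve smoothness and this vanishing. They satisfy $\mathcal I^a\mathcal I^b=\mathcal I^{a+b}$ and $\mathcal I^k\Xi^{(k)}=(-1)^k\Xi$. Put $a=(d-1)/2$. In polar coordinates, the Radon transform of $\Psi(|x|^2)$ is $\pi^a\mathcal I^a\Psi(s^2)$. So $\Psi=(-1)^{d-1}\pi^{-a}\mathcal I^a\Xi^{(d-1)}$ works.

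*Step 2: if $\mu$ is even and $f_\mu$ is affine on $B$, then $|\mu|(E)=0$.* Up to an additive constant coming from the poles,
$$f_\mu(c+x)=\int(w\cdot x-s)_+\,d\nu(w,s),$$
where $\nu$ is $\Pi^{-1}_*\mu$ multiplied by the positive function $(1+(w\cdot c+s)^2)^{-1/2}$. The measure $\nu$ is finite and even.

Let $\beta$ be a multi-index of order $k$, and let $\mathcal R\psi=\chi$ as in Step 1. Then $\mathcal R(\partial^\beta\Delta\psi)=w^\beta\chi^{(k+2)}$, and $\int(t-s)_+\chi^{(k+2)}(t)\,dt=\chi^{(k)}(s)$. Hence
$$0=\int f_\mu(c+x)\,\partial^\beta\Delta\psi(x)\,dx=\int w^\beta\chi^{(k)}(s)\,d\nu(w,s).$$
The last integral also vanishes for odd $\chi$, because its integrand is then odd in $(w,s)$.

Thus the $s$-marginal of $w^\beta\nu$ has zero $k$-th distributional derivative on $(-\rho,\rho)$, and so has a polynomial density there. It follows that $\int_{\{s\in N'\}}w^\beta d\nu=0$ for every Borel $N'\subset N\cup-N$ and every $\beta$. Polynomials are dense in $C(\mathbb S^{d-1})$, so the restriction of $\nu$ to $\mathbb S^{d-1}\times(N\cup-N)$ is zero.

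*Step 3: comparison of norms.* Let $\mu_f$ and $\mu_0$ be the even parts of minimal measures representing $f$ and $f_0$. Their total variations are at most $\|f\|$ and $\|f_0\|$. Put $\mu=\mu_f-\mu_0-\mu_u$. Odd measures represent affine functions, so $f-g=f_\mu+\ell$ with $\ell$ affine.

By Step 2, $\mu$ vanishes on $E$. Therefore $|\mu_f|(E)\ge\|u\|-|\mu_0|(E)$, and
$$|\mu|(\mathbb S^d)\le|\mu_f|(E^c)+|\mu_0|(E^c)\le\|f\|-\|u\|+\|f_0\|\le\|f\|-\|g\|+2\|f_0\| .$$
Put $b=\sqrt2\,|\mu|(\mathbb S^d)$. Then $|f_\mu|\le b$ on $\mathcal X$, so $|\ell|\le b$ on $B$ and $|\ell|\le b(1+2/\rho)$ on $\mathcal X$. Hence $\|f-g\|_\infty\le4b/\rho$, which gives the claim. ∎

### A.3 Prescribing values outside the synthetic support

Let $I=(\rho/3,2\rho/3)$. Let $\mathcal U\subset C^\infty(\mathbb R^d)$ be the linear span of the functions
$$u(x)=\int_I\int_{\mathbb S^{d-1}}p(w)\,\varphi(s)\,|w\cdot(x-c)-s|\,dw\,ds, \tag{2}$$
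where $p$ is a polynomial and $\varphi\in C_c^\infty(I)$.

We use the following result of Boman & Quinto (1987), which is also a special case of Mazzucchelli et al. (2023, Theorem 1.3).

*Local support theorem.* Let $T$ be a compactly supported distribution on $\mathbb R^d$ whose Radon transform vanishes in a neighbourhood of a hyperplane $H$. If $x_0\in H$ and $T$ vanishes near $x_0$ on one side of $H$, then $T$ vanishes in a neighbourhood of $x_0$.

**Lemma 12.** *Let $S,K_1,\dots,K_m$ be pairwise disjoint compact sets, with $B\subset S$ and each $K_j$ convex. Let $t_1,\dots,t_m\in\mathbb R$. There are an open set $\Omega_0\supset S$ and functions $u_i\in\mathcal U$ such that $u_i\to0$ in $C^\infty(\Omega_0)$ and $u_i\to t_j$ uniformly on each $K_j$.*

*Proof.* Choose pairwise disjoint open sets $\Omega_0\supset S$ and $\Omega_j\supset K_j$, with $\Omega_j$ convex for $j\ge1$. Let $\Omega$ be their union. We show that the function equal to $0$ on $\Omega_0$ and to $t_j$ on $\Omega_j$ lies in the closure of $\mathcal U$ in $C^\infty(\Omega)$. By Hahn–Banach, it suffices to show that a distribution $T$ with compact support in $\Omega$ that annihilates $\mathcal U$ vanishes on each $\Omega_j$, $j\ge1$.

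Replacing $\varphi$ by $\varphi''$ in (2) gives
$$\int p(w)\,\big\langle T,\varphi(w\cdot(\,\cdot-c))\big\rangle\,dw=0\quad\text{for all }p .$$
The pairing is continuous in $w$, so it vanishes identically. This says that the Radon transform of $T$ vanishes on the open set of hyperplanes $\{w\cdot(x-c)=s\}$ with $s\in I$.

Suppose that the compact set $L=\operatorname{supp}T\cap\Omega_j$ is nonempty for some $j\ge1$. Its convex hull lies in $\Omega_j$ and so misses $B$. Hence the continuous function $w\mapsto\max_{x\in L}w\cdot(x-c)$ is below $-\rho$ in some direction and above $\rho$ in the opposite direction. Since $d\ge2$, the sphere $\mathbb S^{d-1}$ is connected, and the function equals $\rho/2$ at some $w_0$.

Let $x_0\in L$ attain this maximum. Near $x_0$, the distribution $T$ vanishes on one side of the hyperplane $\{w_0\cdot(x-c)=\rho/2\}$. The local support theorem gives $x_0\notin\operatorname{supp}T$, a contradiction. ∎

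### A.4 Approximation by rigid functions

This is the only place where $(\alpha^-)$ is used.

**Lemma 13.** *Assume $(\alpha^-)$. For every $u\in\mathcal U$ and $\varepsilon>0$, there is a rigid $\tilde u\in\mathcal C^\alpha$ with $\|\tilde u-u\|_{C^\alpha}<\varepsilon$.*

*Proof.* Put $\gamma=(d+1)/2$. By $(\alpha^-)$, after increasing $\alpha$ if necessary, we may assume that $\alpha$ is not an integer and $\alpha\le\gamma+1$. Sums of rigid functions are rigid, so we may take $u$ of the form (2). We translate $c$ to the origin and work on $\{|x|\le2\}$.

*Step 1: the kernel.* Write $u(x)=\int k(x,s)\,ds$, where $k(x,s)=\varphi(s)\int p(w)|w\cdot x-s|\,dw$. By the Funk–Hecke formula there is a polynomial $\bar p$ such that, for unit vectors $\xi$ and continuous $F$,
$$\int p(w)F(w\cdot\xi)\,dw=\int_{-1}^1F(z)\,\bar p(z,\xi)\,(1-z^2)^{(d-3)/2}dz .$$
For $|x|>s>0$, substitute $z=1-\tau+\tau s/|x|$. This gives
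$$\int p(w)(w\cdot x-s)_+dw=\frac{(|x|-s)^\gamma}{|x|^{(d-1)/2}}\int_0^1(1-\tau)\,\big(\tau(1+z)\big)^{(d-3)/2}\,\bar p\Big(z,\frac x{|x|}\Big)\,d\tau .$$
The last integral is smooth on $\{x\ne0,\ s>0\}$, since $z>0$ there. For $|x|\le s$ the left side is zero. Using $|t|=-t+2t_+$, we obtain
$$k(x,s)=\varphi(s)\int p(w)(s-w\cdot x)\,dw+(|x|-s)_+^\gamma\,G(x,s), \tag{3}$$
where $G$ is smooth for $x\neq0$ and vanishes unless $s\in\operatorname{supp}\varphi$.

*Step 2: a singular measure.* By Piranian (1966) and Kahane (1969), there is a non-atomic singular probability measure $\omega$ on $\mathbb R/\mathbb Z$ such that
$$\omega(s,s+h]-\omega(s-h,s]=o(h)\quad\text{uniformly in }s\text{ as }h\downarrow0 .$$
Regard $\omega$ as a periodic measure on $\mathbb R$, and let $D$ be a continuous periodic primitive of $\omega-ds$. Its second modulus of smoothness is $o(h)$.

For $j\ge0$, let $D_j$ be the difference of the de la Vallée Poussin means of $D$ of orders $2^{j+1}$ and $2^j$. Its frequencies have absolute value strictly between $2^j$ and $2^{j+2}$. By Jackson's theorem, $\|D_j\|_\infty=\varepsilon_j2^{-j}$ with $\varepsilon_j\to0$. Moreover, $D-\sum_jD_j$ is a trigonometric polynomial of degree at most one.

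Let $A_J$ denote averaging over the translations by multiples of $2^{-J-1}$. It does not increase the supremum norm, and it removes all nonzero frequencies of absolute value below $2^{J+1}$. The measure $\omega_J=A_J\omega$ is singular, and
$$A_JD=\text{const}+\sum_{j\ge J}A_JD_j$$
with uniform convergence. Put $F_j=(A_JD_j)'$. The Bernstein and Bohr–Favard inequalities give
$$\|F_j^{(l)}\|_\infty\le C_l\,\varepsilon_j2^{jl}\qquad(l\in\mathbb Z), \tag{4}$$
where negative orders denote periodic primitives of mean zero. Here and below, constants do not depend on $j$ or $J$.

The function $\tilde u(x)=\int k(x,s)\,d\omega_J(s)$ is rigid. Since $k(x,\cdot)$ is Lipschitz with compact support, integration by parts gives
$$\tilde u-u=\sum_{j\ge J}e_j,\qquad e_j(x)=\int k(x,s)F_j(s)\,ds .$$

*Step 3: one frequency block.* We claim that $e_j$ is smooth and that
$$\|\partial^\beta e_j\|_\infty\le C_\beta\,\varepsilon_j2^{j(|\beta|-\gamma-1)}\quad\text{for all }\beta. \tag{5}$$
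Fix an integer $q>\gamma+1$. The first term of (3) contributes an affine function. Its coefficients are $O(\varepsilon_j2^{-jq})$, by $q$ integrations by parts and (4).

In the second term, substitute $t=|x|-s$. Its derivative of order $\beta$ is then a sum, over $0\le l\le|\beta|$, of integrals
$$\int_0^\infty t^\gamma H_l(x,t)\,F_j^{(l)}(|x|-t)\,dt .$$
Each $H_l$ vanishes unless $|x|-t\in\operatorname{supp}\varphi$, which forces $|x|>\rho/3$ and $t<2$. So $H_l$ is smooth with bounded derivatives.

Split the integral with a smooth cutoff $\zeta(2^jt)$, where $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. By (4), the part with $\zeta$ is $O(\varepsilon_j2^{j(l-\gamma-1)})$. In the part with $1-\zeta$, integrate by parts $q$ times. The $q$-th derivative in $t$ of $t^\gamma(1-\zeta(2^jt))H_l$ is $O(t^{\gamma-q})$ and vanishes for $t<2^{-j}$. This part is therefore at most
$$C\varepsilon_j2^{j(l-q)}\int_{2^{-j}}^\infty t^{\gamma-q}dt\le C'\varepsilon_j2^{j(l-\gamma-1)} .$$
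This proves (5).

*Step 4: summation.* Write $\alpha=a+\vartheta$ with $a$ an integer and $0<\vartheta<1$. For $|\beta|\le a$, the bounds (5) are summable in $j$. For $|\beta|=a$ they also give
$$|\partial^\beta e_j(x)-\partial^\beta e_j(x')|\le C\varepsilon_j\min\{2^{-j\vartheta},\,2^{j(1-\vartheta)}|x-x'|\}.$$
The minima sum over $j$ to at most $C|x-x'|^\vartheta$. Hence, for every $J'\ge J$,
$$\Big\|\sum_{j\ge J'}e_j\Big\|_{C^\alpha}\le C\sup_{j\ge J'}\varepsilon_j .$$
So the series of smooth functions converges in $C^\alpha$, and $\tilde u\in\mathcal C^\alpha$. Taking $J'=J$ large completes the proof. ∎

### A.5 Proof of Theorem 4

A *pattern* is a finite family $\pi=(K_j,y_j)_j$. The $K_j$ are pairwise disjoint intersections of $\mathcal X$ with closed boxes having rational corners, and $y_j\in\{0,1\}$. The pattern *avoids* $S$ if no $K_j$ meets $S$. A function $f$ *realizes* it if $(2y_j-1)f>0$ on each $K_j$. There are countably many patterns, and the functions realizing a given one form an open subset of $C(\mathcal X)$.

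**Lemma 14.** *Let $S\subset\mathcal X$ be closed, possibly empty. For every $P_X$, classifier $h$ and $\varepsilon>0$, there is a pattern avoiding $S$, with sets of diameter below $\varepsilon$, such that every $f$ realizing it satisfies $P_X(\{\mathbf 1\{f>0\}\ne h\}\setminus S)<\varepsilon$.*

*Proof.* By inner regularity, choose compact sets $C_y\subset\{h=y\}\setminus S$ with $P_X(\mathcal X\setminus(S\cup C_0\cup C_1))<\varepsilon/2$. Take a grid of open cubes with $P_X$-null faces, whose diameter is below $\varepsilon$ and below the distances between $S$, $C_0$ and $C_1$. Give the label $y$ to each cube that meets $C_y$. Inside these cubes choose closed rational boxes that lose less than $\varepsilon/2$ of mass in total, and intersect them with $\mathcal X$. ∎

**Proposition 15.** *Assume $(\alpha^-)$. Let $S\subset\mathcal X$ be closed with nonempty interior, and let $\pi$ avoid $S$. For a dense set of $f^*\in\mathcal C^\alpha$ there is $g\in\mathcal V$, equal to $f^*$ on $S$, such that every $f\in\mathcal V$ with $f=g$ on $S$ and $\|f\|\le\|g\|+2$ realizes $\pi$.*

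*Proof.* Choose the ball $B$ inside $S$. It suffices to approximate a given $f_0\in C^\infty(\mathcal X)$. Let $\varepsilon\in(0,1)$ and put
$$t=3+\|f_0\|_\infty+12(1+\|f_0\|)/\rho .$$
Apply Lemma 12 with $t_j=(2y_j-1)t$, and fix $\chi\in C_c^\infty(\Omega_0)$ with $\chi=1$ on $S$. We obtain $u\in\mathcal U$ with $\|\chi u\|_{C^\alpha}<\varepsilon$ and $|u-t_j|\le1$ on each $K_j$. Lemma 13 gives a rigid $\tilde u$ with $\|\tilde u-u\|_{C^\alpha}<\varepsilon$. Set
$$g=f_0+\tilde u,\qquad f^*=f_0+\chi u+(\tilde u-u).$$
Then $f^*\in\mathcal C^\alpha$, $\|f^*-f_0\|_{C^\alpha}<2\varepsilon$, and $f^*=g$ on $S$.

If $f$ is as in the statement, Lemma 11 gives $\|f-g\|_\infty\le12(1+\|f_0\|)/\rho$. By the choice of $t$, we have $(2y_j-1)f\ge1$ on each $K_j$. ∎

*Proof of Theorem 4.* (i) Let $\pi$ avoid $S$, and let $f^*$ belong to the dense set of Proposition 15. By Lemma 10, almost surely $(\hat f_n)$ is relatively compact and all its limit points realize $\pi$. Realizing $\pi$ is an open condition, so $\hat f_n$ realizes $\pi$ for all large $n$. Now choose $\pi$ by Lemma 14.

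(ii) For a pattern $\pi$ avoiding $S$ and $k\in\mathbb N$, put
$$\mathcal O_{\pi,k}=\big\{f^*\in\mathcal C^\alpha:\ \Pr(\hat f_n\text{ realizes }\pi)>1-2^{-k}\text{ for some }n\ge k\big\}.$$
This set is dense by the proof of (i). It is open because the laws of $V_n$ under log-odds $f$ and $f'$ differ by at most $n\|f-f'\|_\infty/4$ in total variation.

Let $f^*$ lie in all of these countably many sets. By Borel–Cantelli, almost surely every pattern avoiding $S$ is realized by infinitely many $\hat f_n$. On this event, Lemma 14 gives the claim for all $P_X$ and $h$. ∎

### A.6 Proof of Theorem 6

*Step 1: the generic set.* Let $Z_0$ be a finite nonempty set of rational interior points of $\mathcal X$, and let $\pi$ avoid $Z_0$. Call $f^*$ *forcing* for $(\pi,Z_0)$ if there are a finite set $Z\supset Z_0$ and $g\in\mathcal V$, equal to $f^*$ on $Z$, such that every $f\in\mathcal V$ with $f=f^*$ on $Z$ and $\|f\|\le\|g\|+1$ realizes $\pi$. We show that these $f^*$ contain a dense open set.

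Let $S\subset\mathcal X$ be a union of closed balls around the points of $Z_0$, so small that $\pi$ avoids $S$. Take $f^*$ and $g$ from Proposition 15. The set
$$\mathcal K=\{f:\ \|f\|\le\|g\|+2,\ f\text{ does not realize }\pi\}$$
is compact in $C(\mathcal X)$, and each of its members differs from $g$ somewhere on $S$. By compactness, there are a finite $Z$ with $Z_0\subset Z\subset S$ and $\tau>0$ such that $\max_Z|f-g|>\tau$ for all $f\in\mathcal K$.

The restriction map $\mathcal V\to\mathbb R^Z$ is onto, so it has a bounded linear right inverse. Hence every $f'$ sufficiently close to $f^*$ satisfies $\max_Z|f'-g|\le\tau$ and agrees on $Z$ with some $g'\in\mathcal V$ of norm at most $\|g\|+1$. If $f=f'$ on $Z$ and $\|f\|\le\|g'\|+1$, then $\|f\|\le\|g\|+2$ and $f\notin\mathcal K$, so $f$ realizes $\pi$. Thus every such $f'$ is forcing.

There are countably many pairs $(\pi,Z_0)$, so a generic $f^*$ is forcing for all of them.

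*Step 2: the generator.* Fix such an $f^*$. Given $P_X$, $h$ and $\varepsilon$, take $\pi$ from Lemma 14 with $S=\emptyset$.

For $x\in\mathcal X$, the set $\{x'\in\mathcal X:|x'-x|<\varepsilon\}$ is connected and has diameter at least $\varepsilon$. It cannot be covered by the finitely many disjoint closed sets $K_j$, whose diameters are smaller. It therefore contains a rational interior point outside $\bigcup K_j$. By compactness, there is a finite set $Z_0$ of such points with $\operatorname{dist}(x,Z_0)<\varepsilon$ for all $x\in\mathcal X$.

Take the set $Z$ associated with $(\pi,Z_0)$. By Lemma 10, for every $Q_X$ with support $Z$, almost surely $\hat f_n$ realizes $\pi$ for all large $n$. For these $n$ we have $P_X(\hat y_n\ne h)<\varepsilon$.

Finally, let $Q'_X$ be the image of $P_X$ under a measurable nearest-point map onto $Z$. This map moves every point by less than $\varepsilon$, so $W_1(P_X,Q_X')<\varepsilon$. If $P_X$ has full support, then $Q'_X$ has support $Z$, and we take $Q_X=Q'_X$. Otherwise we mix $Q'_X$ with the uniform distribution on $Z$, using a positive weight small enough to keep $W_1<\varepsilon$. ∎
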